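# A Classification of Definable Group Belief in Topological Evidence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the rules by which a finite group with common hard information can form beliefs from its members' topological evidence. We assume that the beliefs are consistent and deductively closed, are supported by the pooled evidence, respect conditionalization, and are defined on all spaces by one formula of the modal language of group evidence. We prove that these rules are exactly the intersections of *chain rules*, which combine the dense-open beliefs of nested subgroups. So there are finitely many: two for one agent and thirteen for two. When definability is weakened to bisimulation invariance, the maximal rules are exactly those given by linear orders of the agents, and there is a strongest rule that treats all agents alike. Under common hard information, that rule retains both the virtual group knowledge of Baltag, Gattinger and Gomes and everything that all members know. We also characterize virtual group belief among the definable rules that accept uncontested evidence. Finally, we show that joins are the only ways of pooling topologies that commute with subspaces and create no new evidence.

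## 1 Introduction

In topological epistemic logic, an agent's evidence is a topology on the set of possible worlds. She believes a proposition when it follows from a *dense open set*, that is, from a piece of evidence that none of her other evidence contradicts. She knows it when that piece of evidence is also true [6]. This semantics refines the evidence models of [9] and validates Stalnaker's principles for knowledge and belief [16].

How to extend it to groups is disputed. Baltag, Gattinger and Gomes [7] apply the one-agent definitions to the join of the members' topologies, and call the results *virtual* group belief and knowledge. These notions are not monotonic in the group. A group can even fail to believe something that each of its members knows. The failure of monotonicity had led Ramírez [15] and Fernández [13, 5] to other definitions. In [7] it is argued informally that *no* realistic notion of fallible group knowledge is monotonic, and that the virtual notion is *the* right measure of what a group could come to know.

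Both claims concern all possible notions, whereas the existing theorems concern one definition at a time. In this paper we ask what the possible notions are. We fix $n$ agents who have pooled their hard information. A *belief rule* is any way of forming group beliefs that is consistent and deductively closed, supported by the evidence, and compatible with conditionalization.

Our main result (Theorem 7) lists all belief rules definable in the evidence language of [7]. They are exactly the rules defined by non-empty conjunctions of formulas
$$[\forall]\,\Diamond_{I_1}\Box_{I_1}\cdots\Diamond_{I_k}\Box_{I_k}\,p\qquad (k\ge 0,\quad I_1\subsetneq\dots\subsetneq I_k).$$
Such a formula says that $p$ follows from the virtual beliefs of the nested groups $I_1,\dots,I_k$. The postulates do not mention density, and yet *every definable rule is built from the virtual beliefs of subgroups*. If bisimulation invariance replaces definability, an analogue of Arrow's theorem remains: the maximal rules are the $n!$ rules given by linear orders of the agents (Theorem 9).

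These results support the position of [7] in part. Among the invariant rules that accept uncontested evidence, virtual belief is the most cautious. Among the definable ones, it is the only rule with a sure-thing principle (Theorem 11). Monotonicity must indeed fail when $n\ge2$. But under common hard information, a group need not lose what *all* its members know. The strongest invariant rule that treats agents alike keeps all such knowledge, together with all virtual knowledge (Corollary 10).

The closest earlier work is on aggregating binary relations, following Arrow [4]. It includes oligarchy and impossibility theorems for preorders and graphs [17, 14, 12] and for plausibility orders [11]. It also includes the characterization of lexicographic priority operators by Andréka, Ryan and Schobbens [3], whose operators are applied to evidence in [8]. Chain rules are topological relatives of lexicographic merges, and intersecting them resembles taking unions of best alternatives, as in [1]. The Arrovian results assume that each pair of alternatives is compared independently of all others. Our belief rules need not come from any binary relation, and they act on arbitrary spaces, so their classification needs a different proof. We use the classical method of decisive coalitions only in Theorem 12, on pooling evidence.

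Section 2 introduces belief rules and chain rules. Section 3 states the results and outlines the proofs. Section 4 concludes with an open question. The Appendix contains the full proofs.

## 2 Topological Evidence and Rules for Group Belief

This section recalls the semantics of [7], states our postulates, and defines the rules that occur in the classification.

**Agents and groups.** Fix a set $A$ of $n$ agents, with $1\le n<\infty$. A *group* is a non-empty subset of $A$.

### 2.1 Frames and Virtual Belief

**Definition 1 (Frames).** A *frame* is a non-empty set $X$ of states with a topology $\tau_i$ for each $i\in A$. For $I\subseteq A$, let $\tau_I$ be the topology generated by $\bigcup_{i\in I}\tau_i$, and let $\Box_I$ and $\Diamond_I$ be its interior and closure operators. In particular $\tau_\emptyset=\{\emptyset,X\}$, and $[\forall]:=\Box_\emptyset$ is the universal modality.

**Maps between frames.** Subframes and finite products are formed agent by agent, and both constructions commute with joins. An *embedding* is an isomorphism onto a subframe. A *cover* is a surjection that is continuous and open for every $\tau_I$. Covers are the surjective functional bisimulations for frames. The projections of a product are covers.

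**The evidence language.** Formulas are built from one atom $p$ by Boolean connectives and the modalities $\Box_I$ for $I\subseteq A$, interpreted as above. Taking preimages under a cover commutes with all these operations, so covers preserve the truth of formulas.

**Virtual belief and knowledge.** For a group $I$, let $\beta_I(X)$ be the family of sets that include a dense open set of $\tau_I$. These are the *virtual beliefs* of $I$. Its *virtual knowledge* is given by $K_IP=\Box_IP$ if $P\in\beta_I(X)$, and $K_IP=\emptyset$ otherwise. For $I=\{i\}$ these are the individual notions $\beta_i$ and $K_i$.

**Hard information.** The topo-e-models of [7] also give each agent a partition $\Pi_i\subseteq\tau_i$, her hard information. Their language has a modality $[\forall]_I$ for the cells $\Pi_I(x)=\bigcap_{i\in I}\Pi_i(x)$. Frames are the case of one-cell partitions, where each $[\forall]_I$ becomes $[\forall]$. A notion of belief on frames extends to topo-e-models *cellwise*: at $x$, apply it to the subframe $\Pi_A(x)$. For $\beta_A$ this gives the operator $B_A$ of [7].

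### 2.2 Three Postulates

**Definition 2 (Belief rules).** A *belief rule*, or *rule*, assigns to each frame $X$ a family $\beta(X)$ of subsets of $X$, subject to three conditions.

- **(R1) Rationality.** $\beta(X)$ is a proper filter.
- **(R2) Support.** If $P\in\beta(X)$, then $\Box_AP\in\beta(X)$.
- **(R3) Conditionalization.** If $e:Y\to X$ is an embedding and $P\in\beta(Y)$, then $(X\setminus e[Y])\cup e[P]\in\beta(X)$.

The associated knowledge is $K^\beta P=\Box_AP$ if $P\in\beta(X)$, and $K^\beta P=\emptyset$ otherwise. We write $\beta\subseteq\beta'$ if $\beta(X)\subseteq\beta'(X)$ for all $X$.

By (R1), beliefs are consistent and deductively closed. By (R2), every belief follows from pooled evidence that is itself believed. This is Stalnaker's principle that to believe is to believe that one knows [16]. By (R3), if learning $Y$ would make the group believe $P$, then it already believes the material conditional from $Y$ to $P$. This is the inclusion postulate of belief revision [2], and corresponds to Chernoff's condition in choice theory [10].

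**Negligible sets.** A set is *negligible* if its complement is believed, and a state $x$ is negligible if $\{x\}$ is. The postulates say that the negligible sets form a proper ideal, that this ideal is closed under $\Diamond_A$, and that embeddings send negligible sets to negligible sets.

**Two small frames.** Both have states $0,1$. In $\mathbf S_i$, agent $i$ has the topology generated by $\{1\}$. In $\mathbf E_{ab}$, agent $a$ has the topology generated by $\{1\}$, and agent $b\neq a$ has the one generated by $\{0\}$. All other topologies are indiscrete.

**Definition 3 (Properties of rules).** A rule $\beta$ is:

- *definable* if there is a formula $\varphi$ such that, in every frame, $P\in\beta(X)$ iff $\varphi$ holds at all states when $p$ denotes $P$;
- *invariant* if, for every cover $f:Y\to X$, we have $P\in\beta(X)$ iff $f^{-1}P\in\beta(Y)$;
- *responsive* if it accepts uncontested evidence, in the sense that $\{1\}\in\beta(\mathbf S_i)$ for all $i$;
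- *anonymous* if permuting the agents' topologies never changes $\beta(X)$.

Every definable rule is invariant.

### 2.3 Chain Rules

**Definition 4 (Chain rules).** A *chain* is a possibly empty set of groups that is linearly ordered by inclusion. For a chain $C$, put $P\in\beta_C(X)$ iff there are sets $O_I$, dense and open in $\tau_I$, with $\bigcap_{I\in C}O_I\subseteq P$. For a non-empty set $\mathcal C$ of chains, put
$$\beta_{\mathcal C}(X)=\bigcap_{C\in\mathcal C}\beta_C(X).$$
If $C$ is a maximal chain, $\beta_C$ is a *serial rule*. The *impartial rule* $\beta^*$ is the intersection of all serial rules. We write $K^*$ for $K^{\beta^*}$.

The empty chain gives the sceptical rule, which believes only $X$. A maximal chain corresponds to an order in which the agents join a discussion. At each stage, the evidence of those present is pooled and their virtual beliefs are added to the record. The impartial rule accepts what follows from the record whatever the order.

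**Proposition 5.** *For each chain $C=\{I_1\subsetneq\dots\subsetneq I_k\}$, $\beta_C$ is a belief rule, and it is defined by*
$$B_Cp:=[\forall]\,\Diamond_{I_1}\Box_{I_1}\cdots\Diamond_{I_k}\Box_{I_k}\,p.$$
*Hence every $\beta_{\mathcal C}$ is a definable rule.*

**Example 6.** The counterexample to monotonicity in [7] has states $w_1,\dots,w_4$ and agents $a,b$. The topology $\tau_a$ is generated by $\{w_2,w_4\}$ and $\{w_3,w_4\}$, and $\tau_b$ by $\{w_1,w_2\}$ and $\{w_1,w_3\}$. At $w_2$ both agents know $P=\{w_1,w_2,w_4\}$. The join is discrete, and we obtain:

| Rule | Chains | Strongest belief |
|---|---|---|
| virtual | $\{A\}$ | $X$ |
| serial, $a$ first | $\{\{a\},A\}$ | $\{w_4\}$ |
| serial, $b$ first | $\{\{b\},A\}$ | $\{w_1\}$ |
| impartial | both maximal chains | $\{w_1,w_4\}$ |

So $P$ is not virtually believed, but it is impartially known at $w_2$.

## 3 Classification and Characterizations

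We first classify the definable rules, then consider all invariant rules, and then return to the claims of [7].

### 3.1 The Definable Rules

**Theorem 7 (Classification).** *The definable belief rules are exactly the rules $\beta_{\mathcal C}$, where $\mathcal C$ is a non-empty set of chains. Moreover, $\beta_{\mathcal C}\subseteq\beta_{\mathcal D}$ iff every $D\in\mathcal D$ includes some $C\in\mathcal C$. In particular, $\mathcal C$ is unique if we require that none of its members includes another.*

**Corollary 8.**

1. *There are finitely many definable rules: two for $n=1$ and thirteen for $n=2$.*
2. *$\beta_{\mathcal C}$ is responsive iff $A$ belongs to every chain in $\mathcal C$. For $n=2$, the responsive definable rules are the four in Example 6.*
3. *It is decidable whether a formula defines a belief rule.*

For one agent, the two rules are $[\forall]p$ and $[\forall]\Diamond\Box p$. So the belief operator of [6] is the only definable rule other than scepticism.

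### 3.2 The Invariant Rules

Theorem 7 fails if definability is weakened to invariance (Example 19). The extreme rules, however, stay the same.

**Theorem 9.** *Let $\beta$ be an invariant belief rule.*

1. *There is a maximal chain $C$ with $\beta\subseteq\beta_C$. The maximal invariant rules are exactly the $n!$ serial rules.*
2. *If $\beta$ is responsive, then $\beta_A\subseteq\beta$.*

In (1), a single order of the agents works for all frames at once.

### 3.3 Monotonicity and Virtual Belief

A rule $\beta$ *inherits from* a group $I$ if $K_IP\subseteq K^\beta P$ for all frames and all $P$. Group Monotonicity would require inheritance from every group.

**Corollary 10.**

1. *The groups from which a rule inherits form a chain, and every chain occurs in this way. An anonymous rule inherits from no proper subgroup.*
2. *The impartial rule is the greatest anonymous invariant rule. In every frame,*
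$$K_AP\ \cup\ \bigcap_{i\in A}K_iP\ \subseteq\ K^*P.$$
3. *Suppose that in a frame $X$ an agent $i$ adds the sets in $\tau_A\cap\beta^*(X)$ to her evidence. Then she individually knows $P$ at every state that was in $K_iP\cup K^*P$.*

By (3), impartial knowledge can be turned into individual knowledge by communication, with no member losing any knowledge. Selecting the evidence to pass on requires access to the evidence and its sources, but not to its truth.

**Private hard information.** The inclusion in (2) does not extend to all topo-e-models, for any rule. Take agents $a,b$ and states $w,w',u_a,u_b$. Give $a$ the cells $\{w,w',u_a\}$ and $\{u_b\}$, and the further evidence $\{w,u_a\}$ and $\{w',u_a\}$. Treat $b$ symmetrically. At $w$ both know that the state is not $w'$, and at $w'$ both know that it is not $w$. The pooled cell is $\{w,w'\}$, so no rule applied cellwise believes both propositions.

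The next theorem shows what is given up by going beyond virtual belief.

**Theorem 11.** *For a responsive definable rule $\beta$, the following are equivalent.*

1. *$\beta=\beta_A$.*
2. *The axiom (CBD) of [7] holds: in every frame, if $\bigcap_iK_iP_i\ne\emptyset$, then $\bigcap_iP_i$ is not negligible.*
3. *The sure-thing principle holds: if a frame $X$ is partitioned into any number of $\tau_A$-open sets, and $P\cap U\in\beta(U)$ for each of these sets $U$, then $P\in\beta(X)$.*
4. *The cellwise extension of $\beta$ is expressed on all topo-e-models by one formula with the modalities $\Box_I$ and $[\forall]_I$.*

### 3.4 Pooling Evidence

The evidence language has modalities for joins and for no other combinations of topologies. This choice also has an axiomatic justification.

**Theorem 12.** *Let $F$ assign to each frame $X$ a topology $F(X)\subseteq\tau_A$. Suppose that every embedding of frames $Y\to X$ is also a topological embedding of $(Y,F(Y))$ into $(X,F(X))$. Then there is a set $I\subseteq A$ such that $F(X)=\tau_I$ for all frames $X$.*

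On finite frames, the lexicographic operators of [3] also satisfy these hypotheses. So those that are not joins have no such extension to all spaces.

### 3.5 Plan of the Proofs

For Theorem 7 we pass to finite relational *pseudo-frames*, by filtration and unraveling as in [7]. There we attach to each state $x$ the set $\mu(x)$ of groups for which $x$ is maximal. The central step is that the negligibility of $x$ depends only on $\mu(x)$ (Proposition 17). To prove it, we stack copies of a pseudo-frame into towers and use first-order compactness to pass from finite towers to an infinite one. Collapsing that tower, for one group after another, brings $x$ into a normal form that can be compared with any other state. A product with $\mathbf E_{ab}$ then shows that only the chains inside $\mu(x)$ matter.

For Theorem 9 we choose the order of the agents one agent at a time. If no agent could come next, the counterexamples could be glued into a cycle that refutes the previous choice.

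## 4 Conclusion

Under three postulates, the definable notions of belief for a finite group with common hard information form an explicit finite list. All are built from the virtual beliefs of subgroups. For responsive, anonymous, invariant rules, the range of choice is
$$\beta_A\subseteq\beta\subseteq\beta^*.$$
The lower end satisfies the sure-thing principle, and the upper end preserves unanimous knowledge. The operator studied in [7] is thus the building block of all definable rules, although for $n\geq2$ it is not the strongest one that treats the agents alike.

We have not addressed the axiomatization problem left open in [7]. We have also not classified all invariant rules. The rule of Example 19 is defined by a greatest fixed point, which suggests the next case.

**Open Question.** Which belief rules are definable when fixed-point operators are added to the evidence language?

## A Appendix: Proofs

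### A.1 Proof that Chain Rules Are Definable Rules (Proposition 5)

Let $C=\{I_1\subsetneq\dots\subsetneq I_k\}$ and $I_0=\emptyset$. A *$C$-ladder* is a sequence $X=G_0\supseteq G_1\supseteq\dots\supseteq G_k$ such that
$$G_m\in\tau_{I_m}\quad\text{and}\quad G_{m-1}\subseteq\Diamond_{I_{m-1}}G_m\qquad(1\le m\le k).$$
Its *end* is $G_k$. Closures shrink as groups grow, so downward induction gives
$$G_m\subseteq\Diamond_{I_m}G_k\qquad(0\le m\le k).\tag{1}$$

**Lemma 13.** *For $N\subseteq X$, the following are equivalent:*

- *(a) $X\setminus N\notin\beta_C(X)$;*
- *(b) $\Box_{I_1}\Diamond_{I_1}\cdots\Box_{I_k}\Diamond_{I_k}N\neq\emptyset$;*
- *(c) the end of some $C$-ladder is included in $\Diamond_{I_k}N$.*

*Proof.* For $k=0$, all three say that $N\ne\emptyset$. Let $k\geq1$. Put $R_{k+1}=N$ and $R_m=\Box_{I_m}\Diamond_{I_m}R_{m+1}$.

(a)⇒(b). The set $O_m=R_m\cup(X\setminus\Diamond_{I_m}R_{m+1})$ is the complement of the boundary of a closed set, so it is dense and open in $\tau_{I_m}$. Also $R_{m+1}\cap O_m\subseteq R_m$. Hence $N\cap\bigcap_mO_m\subseteq R_1$. If $R_1$ were empty, $X\setminus N$ would be in $\beta_C(X)$.

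(b)⇒(c). Put $G_m=R_1\cap\dots\cap R_m$. As $G_1\ne\emptyset$, we have $X\subseteq\Diamond_\emptyset G_1$. For $m\ge1$, the set $G_m$ is $\tau_{I_m}$-open and included in $\Diamond_{I_m}R_{m+1}$. Therefore $G_m\subseteq\Diamond_{I_m}(G_m\cap R_{m+1})$. For $m<k$ this is the ladder condition, and for $m=k$ it gives $G_k\subseteq\Diamond_{I_k}N$.

(c)⇒(a). Let $O_m$ be dense and open in $\tau_{I_m}$, and put $U_m=G_m\cap O_1\cap\dots\cap O_m$, so that $U_0=X$. If $U_{m-1}$ is non-empty, it meets $G_m$, being a $\tau_{I_{m-1}}$-open subset of $G_{m-1}$. The intersection is $\tau_{I_m}$-open, so it meets $O_m$. By induction, $U_k$ is a non-empty $\tau_{I_k}$-open subset of $\Diamond_{I_k}N$. Thus $\bigcap_mO_m$ meets $N$. ∎

**Proof of Proposition 5.** The dense open sets of a topology are closed under finite intersections, so $\beta_C(X)$ is a filter. The constant ladder $X,\dots,X$ shows that it is proper. (R2) holds because $\bigcap_IO_I$ is $\tau_A$-open. The negligible sets are the unions $\bigcup_{I\in C}N_I$ with $N_I$ nowhere dense in $\tau_I$. A nowhere dense subset of a subspace is nowhere dense in the whole space, which gives (R3). The equivalence of (a) and (b) shows that $B_Cp$ defines $\beta_C$. Finally, (R1)–(R3) are preserved by non-empty intersections of rules. ∎

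### A.2 Proof of the Classification (Theorem 7)

**Pseudo-frames.** A *pseudo-frame* is a non-empty set $S$ with preorders $\le_I$, for $I\subseteq A$, such that $\le_\emptyset$ is universal and ${\le_I}\subseteq{\le_J}$ whenever $J\subseteq I$. We take $\tau_I$ to consist of the $\le_I$-up-sets, and write $x\equiv_Iy$ for $x\le_Iy\le_Ix$. If ${\le_I}=\bigcap_{i\in I}{\le_i}$ for all groups $I$, this is a frame.

Substructures and products of pseudo-frames carry the induced and the componentwise relations. A cover is a surjection $f$ that preserves each $\le_I$ and satisfies the *back condition*: if $f(x)\le_Iy$, then $y=f(x')$ for some $x'\ge_Ix$. Put
$$\mu(x)=\{I\ne\emptyset : x\le_Iy\text{ implies }y\le_Ix,\text{ for all }y\}.$$

Definition 4 makes sense for pseudo-frames. Lemma 13 holds for them too, since its proof only uses that $\tau_I$ grows with $I$. In a finite preorder, the maximal points form the least dense up-set. So in a finite pseudo-frame,
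$$x\text{ is non-negligible for }\beta_{\mathcal C}\iff C\subseteq\mu(x)\text{ for some }C\in\mathcal C.\tag{2}$$

**Lemma 14.**

1. *A formula is valid on all frames iff it is valid on all pseudo-frames, iff it is valid on all pseudo-frames with at most $2^d$ states, where $d$ is its number of subformulas.*
2. *If $\varphi$ defines a rule on frames, then the families it defines on pseudo-frames satisfy (R1)–(R3) and are invariant under covers.*

*Proof.* Given a pseudo-frame $S$, let $\tilde S$ be the set of all sequences $(s_0,I_1,s_1,\dots,I_m,s_m)$ in which the $I_l$ are groups and $s_{l-1}\le_{I_l}s_l$. For a group $I$, put $h\le_Ih'$ iff $h'$ extends $h$ by zero or more steps whose labels all include $I$. Then $\tilde S$ is a frame, and the map $\ell$ sending a sequence to its last state is a cover.

(1) The cover $\ell$ shows that validity on frames implies validity on pseudo-frames. Conversely, suppose that a formula fails in a frame $X$. Let $t(x)$ be the set of its subformulas true at $x$. On $\{t(x):x\in X\}$, put $t\le_It'$ iff every $\Box_J\psi\in t$ with $J\subseteq I$ belongs to $t'$. This is a pseudo-frame. Let $p$ hold at $t$ iff $p\in t$.

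By induction, a subformula holds at $t$ iff it belongs to $t$. Indeed, if $\Box_I\psi\in t\le_It'$, then $\psi\in t'$. If $\Box_I\psi\notin t(x)$, then $\{y:t(x)\le_It(y)\}$ is a $\tau_I$-open neighbourhood of $x$, and so contains a state where $\psi$ fails.

(2) Invariance holds because covers preserve truth. (R1) and (R2) pass from $\tilde S$ to $S$, since $\ell^{-1}$ commutes with the Boolean operations and with $\Box_A$. For (R3), let $N$ be negligible in a substructure $T$ of $S$. The restriction of $\ell$ to the subframe $\ell^{-1}T$ is a cover of $T$. So $\ell^{-1}N$ is negligible in $\ell^{-1}T$, and hence in $\tilde S$. Thus $N$ is negligible in $S$. ∎

For the next four results, fix a rule $\beta$ defined by $\varphi$, and extend it to pseudo-frames in this way.

**Lemma 15 (Images).** *Let $f:R\to T$ be a map of pseudo-frames that preserves each $\le_I$, and let $w\in R$ be negligible. Suppose that $f(z)\le_If(w)$ implies $z\le_Iw$, for all $z\in R$ and all $I$. Then $f(w)$ is negligible in $T$.*

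*Proof.* Let $Z$ be the disjoint union of $R$ and $T$. Extend $f$ to $Z$ by the identity on $T$. Define $u\le_Iv$ in $Z$ as follows:

- if $v\in T$, it means $f(u)\le_Iv$ in $T$;
- if $u,v\in R$, it means $u\le_Iv$ in $R$;
- if $u\in T$ and $v\in R$, it means $u\le_If(w)$ in $T$ and $w\le_Iv$ in $R$.

These relations are reflexive, shrink as $I$ grows, and are preserved by $f$. The relation $\le_\emptyset$ is universal.

For transitivity, let $u\le_Iv\le_Iv'$. If $v'\in T$, apply $f$. If $v,v'\in R$, use transitivity in $R$. If $v\in T$ and $v'\in R$, then $f(u)\le_If(w)$ and $w\le_Iv'$. This gives $u\le_Iv'$ by definition if $u\in T$, and by the hypothesis on $f$ if $u\in R$.

So $Z$ is a pseudo-frame with substructure $R$, and $f:Z\to T$ is a cover by the first clause. By (R3) and (R2), $\Diamond_A\{w\}$ is negligible in $Z$. Every $u$ with $f(u)=f(w)$ satisfies $u\le_Aw$, so it lies in this set. By invariance, $f(w)$ is negligible in $T$. ∎

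**A normal form.** Call a group $I$ *settled at $x$* if
$$x\equiv_Iz\le_Lz'\ \text{ and }\ L\supsetneq I\qquad\text{imply}\qquad z'\equiv_Ix.$$
Every group in $\mu(x)$ is settled at $x$.

**Lemma 16 (Towers).** *Let $x$ be a negligible state of a finite pseudo-frame $S$. Then some finite pseudo-frame has a negligible state $x'$ such that $\mu(x)\subseteq\mu(x')$ and every group is settled at $x'$.*

*Proof.* Let $I$ be a minimal group that is not settled at $x$. We construct a finite pseudo-frame with a negligible state $x^+$ such that $\mu(x)\subseteq\mu(x^+)$, and such that $I$ and all groups settled at $x$ are settled at $x^+$. Repeating this finitely often proves the lemma.

*The construction.* Put $U=\{s:x\le_Is\}$ and $D=\Diamond_IU$. By minimality of $I$, we have $u\equiv_Jx$ for all $u\in U$ and $J\subsetneq I$. Consequently
$$s\le_Ju\qquad\text{for all }s\in D,\ u\in U,\ J\subsetneq I.\tag{3}$$
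Let $\Lambda$ be a non-empty set with a transitive relation $\prec$. Define $S[\Lambda]$ on $S\times\Lambda$ by letting $(s,\lambda)\le_J(s',\lambda')$ mean
$$\begin{cases}
s\le_Js' &\text{if }J\subsetneq I,\\
(\lambda=\lambda'\text{ and }s\le_Is')\ \text{ or }\ (\lambda\prec\lambda',\ s\in D,\ s'\in U)&\text{if }J=I,\\
\lambda=\lambda'\text{ and }s\le_Js'&\text{if }J\not\subseteq I.
\end{cases}$$
The relation for $I$ is transitive because $\prec$ is transitive, $D$ is a $\le_I$-down-set and $U$ is a $\le_I$-up-set. By (3), the relations shrink as $J$ grows. So $S[\Lambda]$ is a pseudo-frame.

*From finite to infinite towers.* If $\Lambda$ is a finite strict linear order, each layer $S\times\{\lambda\}$ is a copy of $S$. By (R3) and (R1),
$$\{x\}\times\Lambda\ \text{ is negligible in }\ S[\Lambda].\tag{4}$$
Statement (4) is a first-order property of $(\Lambda,\prec)$. To see this, let $p$ fail exactly on $\{x\}\times\Lambda$. Since $S$ is finite, induction on $\psi$ gives, for each $s\in S$, a first-order formula $\psi_s(\lambda)$ saying that $\psi$ holds at $(s,\lambda)$. Then (4) is the sentence $\bigwedge_s\forall\lambda\,\varphi_s(\lambda)$.

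By compactness, some infinite linear order $\Lambda_0$ satisfies all sentences true in all non-empty finite linear orders. So it satisfies (4). It has a first element, and each non-last element has an immediate successor, so it begins with a copy $\Omega$ of $\omega$. Let $\Lambda_1$ be $\Lambda_0$ followed by another copy of $\omega$. By (R1) and (R3), $\{x\}\times\Omega$ is negligible in $S[\Lambda_1]$.

*Collapsing the tower.* Let $S^+=S[\{0,1\}]$, where $\prec$ is now the *reflexive* order $\le$, and let $x^+=(x,0)$. Let $g:\Lambda_1\to\{0,1\}$ send $\Omega$ to $0$ and the rest to $1$. Both parts are non-empty and have no last element. So whenever $g(\lambda)\le e$, there is $\lambda'\succ\lambda$ with $g(\lambda')=e$. Also $\lambda\prec\lambda'$ implies $g(\lambda)\le g(\lambda')$. It follows that $(s,\lambda)\mapsto(s,g(\lambda))$ is a cover $S[\Lambda_1]\to S^+$. The preimage of $x^+$ is $\{x\}\times\Omega$. Hence $x^+$ is negligible.

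*The remaining properties.* For $J\ne I$, the relation $\le_J$ of $S^+$ either ignores the layers or stays within one. So $J\in\mu(x)$ implies $J\in\mu(x^+)$. As $I\notin\mu(x)$, we get $\mu(x)\subseteq\mu(x^+)$.

The $\equiv_I$-class of $x^+$ is $U\times\{0\}$. This is a $\le_L$-up-set for each $L\supsetneq I$, so $I$ is settled at $x^+$.

Finally, let $J$ be settled at $x$, and let $x^+\equiv_J(s,e)\le_L(s',e')$ with $L\supsetneq J$. Then $J\neq I$, so $s\equiv_Jx$. If $J\not\subseteq I$, then $e=e'=0$ and $s\le_Ls'$, so $s'\equiv_Jx$. If $J\subsetneq I$, then $s\le_Ls'$ or $s'\in U$, and again $s'\equiv_Jx$. In both cases $(s',e')\equiv_Jx^+$. ∎

**Proposition 17 (Transfer).** *Let $x$ and $y$ be states of finite pseudo-frames $S$ and $S'$. If $x$ is negligible and $\mu(y)\subseteq\mu(x)$, then $y$ is negligible.*

*Proof.* By Lemma 16 we may assume that every group is settled at $x$. Let $Q=\{0,1\}^A$, where $q\le_Iq'$ iff $q$ and $q'$ agree on $I$. Put $T=S'\times Q$ and $y_0=(y,\mathbf 0)$. Let $R$ be the substructure of $S\times T$ consisting of the pairs $(z,t)$ such that
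$$t\le_Iy_0\ \Longrightarrow\ z\equiv_Ix\qquad\text{for every group }I.\tag{5}$$

We claim that the projection $R\to S$ is a cover. It preserves the relations. It is onto, since $(z,(y,\mathbf 1))\in R$ for all $z$. For the back condition, let $(z,t)\in R$ with $t=(s,q)$, and let $z\le_Lz'$ for a group $L$. Let $q'$ agree with $q$ on $L$ and be $1$ elsewhere. We will choose $s'\ge_Ls$ and put $t'=(s',q')$, so that $t\le_Lt'$. We must ensure (5) for $(z',t')$.

- If $I\not\subseteq L$, then $t'\not\le_Iy_0$ by the choice of $q'$.
- If $I\subsetneq L$ and $t'\le_Iy_0$, then $t\le_Iy_0$, so $z\equiv_Ix$. Since $I$ is settled, $z'\equiv_Ix$.
- The case $I=L$ determines $s'$. If $z'\equiv_Lx$ or $t\not\le_Ly_0$, take $s'=s$. Otherwise $s\le_Ly$ and $x\equiv_Lz\le_Lz'\not\equiv_Lx$. So $L\notin\mu(x)$, and hence $L\notin\mu(y)$. Take $s'$ with $y\le_Ls'\not\le_Ly$. Then $t'\not\le_Ly_0$.

This proves the claim. The state $w=(x,y_0)$ of $R$ lies over $x$, so it is negligible. By (5), the projection $R\to T$ satisfies the hypothesis of Lemma 15 at $w$. Thus $y_0$ is negligible in $T$.

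The automorphisms of $Q$ act transitively, so every $(y,q)$ is negligible in $T$. Hence the finite set $\{y\}\times Q$ is negligible. It is the preimage of $y$ under the cover $T\to S'$, so $y$ is negligible. ∎

**Lemma 18 (Chains).** *If $x$ is a non-negligible state of a finite pseudo-frame, then some finite pseudo-frame has a non-negligible state $y$ such that $\mu(y)$ is a chain included in $\mu(x)$.*

*Proof.* Among the non-negligible states of finite pseudo-frames, choose $y\in S$ with $\mu(y)\subseteq\mu(x)$ and $\mu(y)$ minimal. Suppose that $I,J\in\mu(y)$ are incomparable. Choose $a\in I\setminus J$ and $b\in J\setminus I$. In $\mathbf E_{ab}$ we have $I\notin\mu(0)$ and $J\notin\mu(1)$. So in $S\times\mathbf E_{ab}$,
$$\mu(y,e)=\mu(y)\cap\mu(e)\subsetneq\mu(y)\qquad(e=0,1).$$
By minimality, both $(y,0)$ and $(y,1)$ are negligible. They form the preimage of $y$ under the projection, so $y$ is negligible. This is a contradiction. ∎

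**Proof of Theorem 7.** Each $\beta_{\mathcal C}$ is a definable rule by Proposition 5. Conversely, let $\varphi$ define a rule $\beta$. Let $\mathcal C$ be the set of chains of the form $\mu(y)$, where $y$ is a non-negligible state of a finite pseudo-frame. It is non-empty by (R1) and Lemma 18.

By Lemma 18 and Proposition 17, a state $x$ of a finite pseudo-frame is non-negligible iff $\mu(x)$ includes a member of $\mathcal C$. A finite set is negligible iff all its states are. So by (2), the formula
$$[\forall]\varphi\leftrightarrow\bigwedge_{C\in\mathcal C}B_Cp$$
is valid on finite pseudo-frames. By Lemma 14 it is valid on all frames. Thus $\beta=\beta_{\mathcal C}$.

For the inclusion criterion, $C\subseteq D$ clearly implies $\beta_C\subseteq\beta_D$. Conversely, suppose that $\beta_{\mathcal C}\subseteq\beta_D$ for a chain $D$. By Lemma 14, this inclusion also holds on pseudo-frames. Take a state $r$, and a state $t_I$ for each group $I\notin D$. Let $\le_J$ be the preorder generated by $r\le_Jt_I$ for $J\subseteq I$, and $t_I\le_Jr$ for $J\subsetneq I$. This is a pseudo-frame with $\mu(r)=D$. By (2), $r$ is non-negligible for $\beta_D$, hence for $\beta_{\mathcal C}$. By (2) again, $D$ includes a member of $\mathcal C$. ∎

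**Proof of Corollary 8.** (1) We count the non-empty sets of pairwise incomparable chains. For $n=1$ there are two. For $A=\{a,b\}$, one consists of the empty chain alone. The five non-empty chains are ordered as
$$\{\{a\}\}\subset\{\{a\},A\}\supset\{A\}\subset\{\{b\},A\}\supset\{\{b\}\}.$$
They give five singletons, six pairs and one triple. The total is thirteen.

(2) In $\mathbf S_i$ we have $\mu(0)=\{I:i\notin I\}$. By equation (2), $\beta_{\mathcal C}$ is responsive iff every chain in $\mathcal C$ has union $A$, that is, contains $A$.

(3) A formula $\varphi$ defines a rule iff $[\forall]\varphi$ is equivalent to one of the finitely many formulas $\bigwedge_{C\in\mathcal C}B_Cp$. Each equivalence is decidable by Lemma 14. ∎

### A.3 Proof of the Bounds for Invariant Rules (Theorem 9)

All structures in this subsection are frames, and $\beta$ is an invariant rule.

**Proof of Theorem 9(1).** Consider chains $C=\{I_1\subsetneq\dots\subsetneq I_k\}$ with $|I_m|=m$. Call such a chain *safe* if no $C$-ladder in any frame has a negligible end. The empty chain is safe by (R1).

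Let $C$ be safe, with $k<n$, and put $I=I_k$. We show that $C\cup\{I\cup\{i\}\}$ is safe for some $i\notin I$. Suppose not.

*Step 1: isolating one agent's evidence.* Fix $i\notin I$ and put $L=I\cup\{i\}$. Take a frame $X$ with a $(C\cup\{L\})$-ladder $G_0,\dots,G_k,W$ whose end $W$ is negligible. On $\{0,1\}^L$, give each $j\in L$ the partition topology of the $j$-th coordinate, and give the other agents the indiscrete topology. Consider the subframe
$$Y^i=\{(x,q)\in X\times\{0,1\}^L: q\ne\mathbf 1\text{ or }x\in W\}.$$
The projection $Y^i\to X$ is a cover. Indeed, a basic $\tau_J$-open set $Y^i\cap(U\times V)$ with $V\neq\emptyset$ has image $U$, unless $V=\{\mathbf 1\}$. In that case $J\supseteq L$, and the image is $U\cap W\in\tau_J$. Put
$$H^i_m=\{(x,q)\in Y^i:x\in G_m,\ q_j=1\text{ for all }j\in I_m\},\qquad V^i=\{(x,q)\in Y^i:q_i=1\}.$$
Then $H^i_m$ is $\tau_{I_m}$-open and $V^i$ is $\tau_i$-open. The set $H^i_k\cap V^i=W\times\{\mathbf 1\}$ lies over $W$, so it is negligible. By (1), $H^i_m\subseteq\Diamond_{I_m}(W\times\{\mathbf 1\})$ for $0\le m\le k$. In particular, $H^i_0,\dots,H^i_k$ is a $C$-ladder.

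*Step 2: one frame for all agents.* From now on let $X=\prod_{i\notin I}Y^i$ and $G_m=\prod_{i\notin I}H^i_m$. The sets $G_m$ form a $C$-ladder. Let $V_i\in\tau_i$ be the preimage of $V^i$ under the $i$-th projection, and put $W_i=G_k\cap V_i$. Each $W_i$ is negligible, by invariance, and
$$G_k\subseteq\Diamond_IW_i\qquad(i\notin I).\tag{6}$$

*Step 3: a cycle of copies.* Let $d=2(n-k)$, and let $a:\mathbb Z_d\to A\setminus I$ take each value twice. We make $Z=X\times\mathbb Z_d$ into a frame. For $j\in I$, the open sets are the sets $U\times\mathbb Z_d$ with $U\in\tau_j$. For $j\notin I$, a set $O$ is open iff all its sections $O_s=\{x:(x,s)\in O\}$ are in $\tau_j$ and, for all $s$,
$$O_s\cap(G_k\setminus V_{a(s)})\ne\emptyset\ \Longrightarrow\ W_{a(s+1)}\subseteq O_{s+1}.\tag{7}$$
Condition (7) is preserved by unions and finite intersections, so these are topologies.

Each layer $X\times\{s\}$ is a copy of $X$. To check this for $j\notin I$, let $U\in\tau_j$. Since $j$ occurs twice, there is $m$ with $1\le m<d$ and $a(s+m)=j$. Take the section $U$ at $s$, the section $X$ at $s+1,\dots,s+m-1$, the section $V_j$ at $s+m$, and $\emptyset$ elsewhere. This set satisfies (7), so it is open.

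By (R3), every $W_{a(s)}\times\{s\}$ is negligible in $Z$. Now let $x\in G_k\setminus V_{a(s)}$. A basic $\tau_A$-neighbourhood of $(x,s)$ has the form $(U\times\mathbb Z_d)\cap\bigcap_{j\notin I}O^j$, where $U\in\tau_I$ and $O^j$ is open for $j$. By (7), every $O^j$ includes $W_{a(s+1)}\times\{s+1\}$. By (6), $U$ meets $W_{a(s+1)}$. So $(x,s)\in\Diamond_A(W_{a(s+1)}\times\{s+1\})$. Therefore
$$G_k\times\mathbb Z_d\ \subseteq\ \bigcup_{s}\Diamond_A\bigl(W_{a(s)}\times\{s\}\bigr).$$
The right side is negligible by (R2) and (R1). The left side is the end of the $C$-ladder $(G_m\times\mathbb Z_d)_m$. This contradicts the safety of $C$.

By induction there is a safe maximal chain $C$. If $N$ is negligible, so is $\Diamond_AN$, and hence $\Diamond_AN$ includes the end of no $C$-ladder. Lemma 13 gives $X\setminus N\in\beta_C(X)$. Thus $\beta\subseteq\beta_C$. The serial rules are invariant, and they are pairwise incomparable by Theorem 7. So they are exactly the maximal invariant rules. ∎

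**Proof of Theorem 9(2).** Let $O$ be dense and open in $\tau_A$, in a frame $X$. We show that $O\in\beta(X)$. Let $T=A\times\{0,1\}$, where the open sets of agent $j$ are
$$\emptyset,\qquad T\setminus\{(j,0),(j,1)\},\qquad T\setminus\{(j,0)\},\qquad T.$$
The subframe $\{i\}\times\{0,1\}$ is a copy of $\mathbf S_i$. Put
$$Y=\{(x,i,e)\in X\times T: e=0\text{ or }x\in O\}.$$

The projection $f:Y\to X$ is a cover. Indeed, consider a basic $\tau_I$-open set $Y\cap(U\times V)$ with $V\ne\emptyset$. Its image is $U$ if $V$ contains some $(i,0)$, and $U\cap O$ otherwise. The second case arises only for $I=A$, because $V$ contains $(i,0)$ for every $i\notin I$.

Let $Y_i$ be the subframe of $Y$ with middle coordinate $i$. The last coordinate gives a cover $Y_i\to\mathbf S_i$: every non-empty $U\in\tau_I$ meets $O$, so $Y_i\cap(U\times V)$ maps onto $V$. By responsiveness and invariance, $X\times\{(i,0)\}$ is negligible in $Y_i$, and hence in $Y$. The union of these $n$ sets includes $f^{-1}(X\setminus O)$. By invariance, $X\setminus O$ is negligible. ∎

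**Example 19 (An invariant rule that is not definable).** Let $A=\{a,b\}$. Call a set $M$ *robust* if $\emptyset\ne M\subseteq\Box_A\Diamond_aM$. Declare a set negligible if it has no robust subset.

- (R1): $X$ is robust. Let $M\subseteq N_1\cup N_2$ be robust. If $M\setminus\Diamond_a(M\cap N_1)$ is non-empty, it is a robust subset of $N_2$, being the intersection of $M$ with a $\tau_a$-open set. Otherwise $\Diamond_a(M\cap N_1)=\Diamond_aM$, and $M\cap N_1$ is robust.
- (R2): If $M\subseteq\Diamond_AN$ is robust, put $M'=N\cap\Box_A\Diamond_aM$. Then $M\subseteq\Diamond_AM'\subseteq\Diamond_aM'$, so $M'$ is robust.
- (R3) and invariance: a robust set is robust in every subframe that includes it. Images and preimages of robust sets under covers are robust.

The state $0$ of $\mathbf S_a$ is negligible. Now take states $x,y,z$, with $x\equiv_az<_ay$ and $x<_bz$, and with $y$ incomparable to the others for $b$. Then $\mu(x)=\emptyset$, but $\{x\}$ is robust. By Proposition 17, the rule is not definable.

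### A.4 Proofs of the Results on Monotonicity and Virtual Belief (Corollary 10 and Theorem 11)

**Proof of Corollary 10.** (1) If $P\in\beta_I(X)$, then $\emptyset\ne\Box_IP\subseteq\Box_AP$. So $\beta$ inherits from $I$ iff $\beta_I\subseteq\beta$. If $a\in I\setminus J$ and $b\in J\setminus I$, then $\{1\}\in\beta_I(\mathbf E_{ab})$ and $\{0\}\in\beta_J(\mathbf E_{ab})$. By (R1), no rule inherits from both $I$ and $J$. By Theorem 7, $\beta_C$ inherits from exactly the members of $C$. Every proper subgroup is incomparable with one of its images under a permutation, which gives the last claim.

(2) The rule $\beta^*$ is definable and anonymous. An anonymous invariant rule is included in one serial rule by Theorem 9, and hence in all of them by permuting the agents. Every maximal chain contains $A$ and a singleton. So $\beta^*$ includes both $\beta_A$ and $\bigcap_i\beta_i$, which gives the displayed inclusion.

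(3) Let $C$ be a maximal chain containing $\{i\}$. For non-empty $V\in\tau_i$, the sequence $X,V,\dots,V$ is a $C$-ladder. By Lemma 13, $V$ meets every member of $\beta_C(X)\supseteq\beta^*(X)$.

The agent's new topology has as a basis the sets $V\cap U$, with $\emptyset\ne V\in\tau_i$ and $U\in\tau_A\cap\beta^*(X)$. We have just shown that all these sets are non-empty. Hence each such $U$, and each dense open set of $\tau_i$, is dense and open in the new topology. In particular this applies to $K^*P$ and to $K_iP$ whenever they are non-empty. ∎

**Proof of Theorem 11.** The rule $\beta_A$ satisfies (2), since a non-empty open set is not nowhere dense. It satisfies (3), since having dense interior can be checked on an open partition. It satisfies (4) by the formula $[\forall]_A\Diamond_A\Box_Ap$.

Now let $\beta=\beta_{\mathcal C}\neq\beta_A$ be responsive. By Corollary 8, every chain in $\mathcal C$ contains $A$, and so none of them equals $\{A\}$. Hence $n\ge2$ and, by equation (2), every state $x$ of a finite frame with $\mu(x)\subseteq\{A\}$ is negligible. We refute conditions (2)–(4).

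*Condition (2) fails.* Let $T=\{r\}\cup\{t_i:i\in A\}$, where the open sets of agent $j$ are
$$\emptyset\ \subset\ T\setminus\{r,t_j\}\ \subset\ T\setminus\{t_j\}\ \subset\ T.$$
For a group $I$ and $i\notin I$, the state $t_i$ is strictly $\le_I$-above $r$. So $r$ is negligible. Yet at $r$ each agent $j$ knows $T\setminus\{t_j\}$, and these sets have intersection $\{r\}$.

*Condition (3) fails.* We use two interleaved partitions, as in the two-envelope paradox. On the set of finite words over $A$, put $u\le_jv$ iff $v=uw$ for a word $w$ without the letter $j$. The join $\tau_A$ is discrete. Let $T_u$ be the subframe consisting of $u$ and its one-letter extensions. In $T_u$ we have $\mu(u)=\{A\}$, so $u$ is negligible there.

The sets $T_u$ with $u$ of even length partition the frame. So the sure-thing principle would make the set of words of even length negligible. The sets $T_u$ with $u$ of odd length, together with the singleton of the empty word, form another partition. This would make the set of words of odd length negligible too, contradicting (R1).

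*Condition (4) fails.* View the frame $T$ above as a topo-e-model with one-cell partitions, and let $p$ fail only at $r$. Then $p$ is believed. Note that $\le_A$ is the identity on $T$.

Define a second model on $T\times\mathbb N^A$, with the valuation pulled back from $T$. Two states $(s,q)$ and $(s',q')$ share a $\Pi_j$-cell iff $q_j=q'_j$. Put $(s,q)\le_j(s',q')$ iff the states are equal, or
$$s\le_js',\qquad q_j=q'_j,\qquad\textstyle\sum_iq_i<\sum_iq'_i.$$
The cells of $\Pi_j$ are $\le_j$-up-sets, so this is a topo-e-model.

The projection to $T$ maps every $\Pi_I$-cell onto $T$. It is also a cover: for $I\neq A$, an $I$-step is lifted by increasing a coordinate outside $I$. So it preserves all formulas with the modalities $\Box_I$ and $[\forall]_I$. But the $\Pi_A$-cells are the sets $T\times\{q\}$, on which every $\tau_j$ is discrete. By equation (2), no state of such a cell is negligible, so $p$ is not believed there. ∎

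### A.5 Proof of the Characterization of Joins (Theorem 12)

Write $\mathrm{cl}$ for closure in $F(X)$. The hypotheses give $\Diamond_AP\subseteq\mathrm{cl}\,P$, and they allow $x\in\mathrm{cl}\,P$ to be tested in any subframe that includes $P\cup\{x\}$.

For $J\subseteq A$, let $\mathbf 2_J$ be the frame on $\{0,1\}$ in which $\tau_j$ is generated by $\{1\}$ for $j\in J$, and is discrete for $j\notin J$. Call $J$ *decisive* if $0\in\mathrm{cl}\{1\}$ in $\mathbf 2_J$. The set $A$ is decisive.

*Step 1: there is a least decisive set.* This is the classical three-alternative argument. Let $J$ and $L$ be decisive. On $\{0,v,1\}$, let $\le_j$ be the least preorder with $0\le_jv$ if $j\in J$, and $v\le_j1$ if $j\in L$. The subframes $\{0,v\}$, $\{v,1\}$ and $\{0,1\}$ are copies of $\mathbf 2_J$, $\mathbf 2_L$ and $\mathbf 2_{J\cap L}$. So $0\in\mathrm{cl}\{v\}\subseteq\mathrm{cl}\{1\}$, and $J\cap L$ is decisive. Let $I$ be the least decisive set.

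*Step 2: $F(X)\subseteq\tau_I$.* Let $x\in\Diamond_IP$. We show that $x\in\mathrm{cl}\,P$. Let $Z$ be the disjoint union of $X$ and $P\times\mathbb N$. Let $r_j:Z\to X$ be the identity on $X$, and let it send $(y,m)$ to $y$ if $j\in I$, and to $x$ if $j\notin I$. Generate agent $j$'s topology on $Z$ by:

- the sets $r_j^{-1}U$, for $U\in\tau_j$;
- the sets $Z\setminus\{v\}$, for $v\in P\times\mathbb N$;
- if $j\notin I$, the sets $\{v\}$, for $v\in P\times\mathbb N$.

Then $X$ is a subframe of $Z$. Each pair $\{(y,m),y\}$ is a copy of $\mathbf 2_I$, with $y$ in the role of $1$. So $P\times\mathbb N\subseteq\mathrm{cl}\,P$. Since $x\in\Diamond_IP$, every basic $\tau_A$-neighbourhood of $x$ in $Z$ contains $(y,m)$ for some $y\in P$ and all large $m$. Thus $x\in\Diamond_A(P\times\mathbb N)\subseteq\mathrm{cl}\,P$.

*Step 3: $\tau_j\subseteq F(X)$ for $j\in I$.* Otherwise there are $U\in\tau_j$ and $x\in U\cap\mathrm{cl}(X\setminus U)$. Form $Z$ by adding two new states $0,1$ to $X$. For $i\ne j$, the open sets are $\emptyset$, $Z$, and the sets $V\cup\{1\}$ with $V\in\tau_i$. For $j$, a set $O$ is open iff three conditions hold: $O\cap X\in\tau_j$; if $0\in O$, then $x\in O$; and if $O$ meets $X\setminus U$, then $1\in O$.

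Again $X$ is a subframe. We have $0\in\Diamond_A\{x\}$ and $X\setminus U\subseteq\Diamond_A\{1\}$. Together with $x\in\mathrm{cl}(X\setminus U)$, this gives $0\in\mathrm{cl}\{1\}$. Both $\{1\}$ and $U\cup\{0\}$ are open for $j$, so $\{0,1\}$ is a copy of $\mathbf 2_{A\setminus\{j\}}$. Then $A\setminus\{j\}$ is decisive, which contradicts $j\in I$.

Steps 2 and 3 give $F(X)=\tau_I$. ∎
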